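# On MMSE Estimation from Quantized Finite-Alphabet Observations in the High-Resolution Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar $Y$ with a log-Lipschitz density on an interval is estimated from a $k$-ary quantization of $n$ conditionally i.i.d. observations. The MMSE regret is known to be asymptotic to the optimal $k$-point distortion of $Y$ when $k^2=o(n)$. This paper asks how far that range extends for regular analytic models on $d$ letters, and proves two results. (1) The approximation fails whenever $k^2$ is at least a constant multiple of $n^d$. (2) If the model lies in no exponential family of dimension below $d-1$, the approximation holds for all $k^2=o(n^d)$: for every prior when $d\le4$, and for almost every prior, in the sense of prevalence, when $d\ge5$.

## I. Introduction

An estimate computed from a large sample must eventually be stored or transmitted with finitely many bits. Under squared error, the price of keeping only one of $k$ symbols is the *MMSE regret* $\mathsf{reg}_k$, the excess of the best achievable error over the unquantized MMSE. By work of Wolf and Ziv [2] and of Ephraim and Gray [3], it equals the least distortion of a $k$-point quantizer for the regression function $\eta(X)=\mathbb E[Y|X]$.

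For $n$ conditionally i.i.d. observations, it is natural to compare the regret with the optimal $k$-point distortion $D_k(f)$ of the prior density $f$. Put $R_{n,k}=\mathsf{reg}_k/D_k(f)$. Following the asymptotic analysis of Samarov and Has'minskii [4], Lee, Raginsky and Moulin [1, Cor. 1] obtained
$$|R_{n,k}-1|\preceq\min\{1,\,k/\sqrt n\}.\tag{1}$$
This bound changes its behavior at $k^2\asymp n$, and beyond that point it gives no lower bound on the regret.

On a $d$-letter alphabet there is a limit to any improvement of (1). The sample matters only through its type, and only about $n^{d/2}$ types are likely. Whether this limit is reached depends on how evenly their posterior means are spread, at scales far below the estimation error. Related work measures what a curved family loses when the sample is reduced to an estimator [5], and studies the size of approximately sufficient statistics [6] and of type classes in parametric families [7]. It does not address this spacing question.

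In this paper we prove the following for regular analytic models and log-Lipschitz priors.

- For every such model and prior, $R_{n,k}$ is eventually bounded away from $1$ when $k\ge\lambda n^{d/2}$ with $\lambda>0$ fixed. It tends to $0$ when $k/n^{d/2}\to\infty$ (Theorem 1).
- Suppose the model lies in no exponential family of dimension below $d-1$. Then, for every prior, $R_{n,k}\to1$ when $k^2=o(n^{\min\{d,4\}})$. For large $d$, the exponent can be raised to about $\sqrt{2d}$ (Theorem 2).
- For the same models and almost every prior, $R_{n,k}\to1$ when $k^2=o(n^d)$ (Theorem 3).

Whether exceptional priors exist for $d\ge5$ is left open.

The arithmetic input is the nondivergence theorem of Kleinbock and Margulis [8]. We apply it to boxes defined by successive derivatives, as Beresnevich, Bernik and Götze [9] did for algebraic numbers. Theorem 3 also uses the energy and transversality method of Kaufman [10] and of Peres and Schlag [11].

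**Notation.** We write $a\preceq b$ for $a=O(b)$, and $a\asymp b$ if also $b\preceq a$. The Euclidean norm is $\|\cdot\|$, and $|U|$ is the Lebesgue measure of $U$. The variable $Z$ is standard normal, and $K_\delta$ is the uniform density on $[-\delta,\delta]$. For a law or density $\mu$,
$$D_k(\mu)=\inf_{c_1,\dots,c_k}\int\min_j(y-c_j)^2\,\mu(\mathrm dy).$$
Throughout, $\sigma=n^{-1/2}$ and $r=d-1$.

## II. The model and some basic results

Let $Y\in[0,1]$. Given $Y=y$, let $X_1,\dots,X_n$ be i.i.d. on $d\ge2$ letters with probability vector $p(y)$. We always assume:

- **(C.1)** The coordinates of $p$ are positive and real-analytic near $[0,1]$. On $[0,1]$, the map $p$ is one-to-one and $p'\ne0$.
- **(C.2)** $Y$ has a density $f$ with $\log f$ Lipschitz on $[0,1]$. A *prior* always means such a density.

Put $\ell=(\log p_1,\dots,\log p_d)$. The Fisher information $I=p'\cdot\ell'$ is positive, and $\|p(y)-p(t)\|\asymp|y-t|$. These models satisfy the regularity conditions of [1].

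Let $H=\{w\in\mathbb R^d:\sum_l w_l=0\}$ and $\Lambda=H\cap\mathbb Z^d$. The lower bounds require nondegeneracy:

- **(N)** For every nonzero $w\in H$, the function $w\cdot\ell$ is not constant.

Equivalently, the model lies in no exponential family of dimension below $r$. For example, take a coin of bias $y$ observed through a noisy channel, so that $p(y)=(1-y)p(0)+yp(1)$. If the ratios $p_l(1)/p_l(0)$ are distinct, then (N) holds: at most one $\ell_l'$ vanishes, and the others have distinct poles. Some such condition is needed, since a binomial model on $d$ letters has zero regret for $k>rn$.

The regression function depends only on the *type* $N\in\mathbb Z^d$, the vector of letter counts. Let $P(N)$ be the probability of a type, and let $\nu_n$ be the law of $\eta(N)$. We use two known facts.

**Proposition 1** ([2], [3]; [13], [14, Thm. 6.2]). *We have $\mathsf{reg}_k=D_k(\nu_n)$. Also, $k^2D_k(f)\to Q:=\frac1{12}\big(\int f^{1/3}\big)^3$ as $k\to\infty$.*

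Since $\mathbb E\|N-np(Y)\|^2\le n$, comparison with the estimator that minimizes $\|N-np(y)\|$ gives
$$\mathbb E|Y-\eta(N)|^2\preceq 1/n,\qquad \mathbb E\|N-np(\eta(N))\|^2\preceq n.\tag{2}$$

Put $e_n(\delta)=\|\nu_n*K_\delta-f\|_1$. We say that *property $\mathsf E(m)$* holds if
$$\lim_{\omega\to\infty}\ \limsup_{n\to\infty}\ e_n(\omega\sigma^m)=0,$$
where $\omega$ runs through the integers. Inserting $\nu_n*K_\delta*K_{\delta'}$ and using the bounded variation of $f$ gives $e_n(\delta')\le e_n(\delta)+\delta/\delta'+O(\delta')$. Hence $\mathsf E(m)$ implies
$$e_n(\delta_n)\to0\quad\text{whenever }\delta_n\to0\text{ and }\delta_n/\sigma^m\to\infty.\tag{3}$$

**Lemma 1.** *If $\mathsf E(m)$ holds, then $R_{n,k}\to1$ whenever $k=o(n^{m/2})$.*

*Proof.* Passing to subsequences, we may assume that $k$ is constant or tends to infinity. In the first case, $|\sqrt{\mathsf{reg}_k}-\sqrt{D_k(f)}|\preceq\sigma$ by (2) and the triangle inequality.

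In the second case, choose $\delta=o(1/k)$ as in (3), and put $g=\nu_n*K_\delta$. Then $|\sqrt{\mathsf{reg}_k}-\sqrt{D_k(g)}|\le\delta$. Adding $\lceil\varepsilon k\rceil$ equally spaced points of $[-1,2]$ to a codebook shows that, for every $j$,
$$D_{j+\lceil\varepsilon k\rceil}(g)\le D_j(f)+9(\varepsilon k)^{-2}e_n(\delta).$$
The same holds with $f$ and $g$ exchanged. Since $\varepsilon$ is arbitrary, Proposition 1 gives $k^2D_k(g)\to Q$. ∎

We next describe the posterior locally. Fix $M\ge1$ and a finite union $U$ of closed intervals in $(0,1)$. Constants may depend on $M$, $U$, the model and a Lipschitz bound for $\log f$, but $C_0$ never depends on $M$ or $U$. Terms $o(1)$ refer to $n\to\infty$ and are uniform over priors with the given bound.

For any real vector $N$, define $\pi_N(\mathrm dy)\propto f(y)e^{N\cdot\ell(y)}\mathrm dy$. Denote its mean by $\eta(N)$ and its joint cumulants by $\kappa_N$. Differentiation in a direction $w$ gives
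$$\partial_w\,\kappa_N(\phi_1,\dots,\phi_j)=\kappa_N(\phi_1,\dots,\phi_j,w\cdot\ell).\tag{4}$$
For $t\in U$ and $N=np(t)+v$ with $v\in H$, put
$$\tau=(nI(t))^{-1/2},\qquad h=(y-t)/\tau,\qquad z=\tau\,v\cdot\ell'(t).$$
The next lemma is a form of Laplace's method.

**Lemma 2.** *Let $\|v\|\le M\sqrt n$. Put $L(h)=\frac{f(y)}{f(t)}e^{N\cdot(\ell(y)-\ell(t))}$ for $y\in[0,1]$, and $L(h)=0$ otherwise. For each fixed $j$,*
$$\int(1+|h|)^j\,\big|L(h)-e^{zh-h^2/2}\big|\,\mathrm dh\preceq\sigma.$$
*In particular, each moment of $h$ under $\pi_N$ is bounded and is within $O(\sigma)$ of the same moment of $z+Z$.*

*Proof.* The term $np(t)\cdot(\ell(y)-\ell(t))$ equals $-h^2/2+O(\sigma|h|^3)$, and is at most $-ch^2$ by Pinsker's inequality. The term $v\cdot(\ell(y)-\ell(t))$ equals $zh+O(\sigma h^2)$, and is also $O(|h|)$. The prior contributes $O(\sigma|h|)$ to the exponent, and $z$ is bounded. Now use $|e^a-e^b|\le|a-b|(e^a+e^b)$. Outside $[0,1]$ we have $|h|\ge c/\sigma$, where the Gaussian tail is negligible. ∎

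Normalize volume on $H$ so that $\Lambda$ has covolume $1$. Let $\gamma_t$ be the centered Gaussian density on $H$ whose covariance is that of $N$ given $Y=t$. For types with $\|v\|\le M\sqrt n$, the de Moivre–Laplace theorem and Lemma 2 give
$$\mathbb P[N\mid Y=t]=(1+o(1))\gamma_t(v),\qquad P(N)=(1+o(1))\sqrt{2\pi}\,\tau e^{z^2/2}f(t)\gamma_t(v)\preceq\sigma^d.\tag{5}$$

The arithmetic tool combines Lemma 3.1, Proposition 3.4 and Theorem 5.2 of [8].

**Proposition 2** (Kleinbock–Margulis). *Let $\mathcal F$ be a finite-dimensional space of real-analytic functions near $t_0$. For every sufficiently small open interval $J$ centered at $t_0$ and every $c>0$, there are $C,\beta>0$ with the following property. Suppose that $\Phi(t)\in GL_r(\mathbb R)$ is defined on the concentric interval $3^rJ$, that all its minors lie in $\mathcal F$, and that*
$$\sup_{t\in J}\|\Phi(t)w_1\wedge\dots\wedge\Phi(t)w_i\|_\infty\ge c$$
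*for all linearly independent $w_1,\dots,w_i\in\mathbb Z^r$. Then, for each $\varepsilon>0$, the set of $t\in J$ at which $\|\Phi(t)w\|_\infty<\varepsilon$ for some nonzero $w\in\mathbb Z^r$ has measure at most $C\varepsilon^\beta$.*

Assume (N) for the rest of this section. For $1\le i\le r$, define
$$s_i(t)=\sum_{j=0}^{r+1}\frac{\mathbb EZ^j}{j!}\,\tau^j\ell^{(i+j)}(t)=\ell^{(i)}(t)+\frac{\tau^2}{2}\ell^{(i+2)}(t)+O(\sigma^4).\tag{6}$$
The Wronskian of linearly independent analytic functions is not identically zero. We choose $U$ to avoid the finitely many zeros of the Wronskian of $w_1\cdot\ell',\dots,w_r\cdot\ell'$, where $(w_j)$ is a basis of $\Lambda$. Thus $|U|$ can be arbitrarily close to $1$. For $t\in U$, $w\in H$ and large $n$,
$$\|w\|\asymp\max_{1\le i\le r}|w\cdot\ell^{(i)}(t)|\asymp\max_{1\le i\le r}|w\cdot s_i(t)|.\tag{7}$$

**Lemma 3.** *There are $C,\beta>0$ such that the following holds for all large $n$, all $\varepsilon\in(0,1)$ and all $0<B_1\le\dots\le B_r$. Put $V=\prod_i B_i$ and $\|w\|_t=\max_i|w\cdot s_i(t)|/B_i$. For every $t\in U$ outside an exceptional set of measure at most $C\varepsilon^\beta$:*

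*(a) at most $3^r\varepsilon^{-r}V$ nonzero $w\in\Lambda$ satisfy $\|w\|_t\le1$;*

*(b) $\Lambda$ has a fundamental domain on which $\|w\|_t\le C\varepsilon^{1-r}V^{-1/r}$.*

*Proof.* Identify $\Lambda$ with $\mathbb Z^r$, and let $\Phi(t)w=(V^{1/r}w\cdot s_i(t)/B_i)_{i\le r}$. By (6), its minors lie in a fixed finite-dimensional space of analytic functions. Cover $U$ by finitely many intervals $J$ as in Proposition 2, small enough that $\Phi$ is invertible on $3^rJ$ for large $n$.

One coordinate of $\Phi w_1\wedge\dots\wedge\Phi w_i$ is
$$\frac{V^{i/r}}{B_1\cdots B_i}\det\big(w_j\cdot s_l(t)\big)_{j,l\le i}.$$
The prefactor is at least $1$. The determinant is linear in $\mathbf w=w_1\wedge\dots\wedge w_i$, and differs from the Wronskian of the functions $w_j\cdot\ell'$ by $O(\sigma^2\|\mathbf w\|)$. By (N) and compactness of the set of decomposable unit $i$-vectors, the supremum over $J$ of the absolute value of this Wronskian is at least $c\|\mathbf w\|$. Also $\|\mathbf w\|\ge1$ for independent integer vectors.

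Proposition 2 therefore applies. Outside an exceptional set, every nonzero $w\in\Lambda$ has $\|w\|_t\ge\lambda:=\varepsilon V^{-1/r}$. The count in (a) is zero if $\lambda>1$, and at most $(1+2/\lambda)^r\le(3/\lambda)^r$ otherwise.

The unit ball of $\|\cdot\|_t$ has volume $\asymp V$. By Minkowski's second theorem, the last successive minimum is $O(V^{-1}\lambda^{1-r})$. Every point of $H$ is within $r$ times this distance of $\Lambda$, which gives (b). ∎

## III. A converse for $d$-letter observations

This section does not use (N).

**Theorem 1.** *Suppose (C.1) and (C.2) hold. For every $\lambda>0$,*
$$\limsup_{n\to\infty}\ \sup_{k\ge\lambda n^{d/2}}R_{n,k}<1.\tag{8}$$
*If $d=2$, then $R_{n,k}=0$ for $k>n$. If $d\ge3$, there are $C,c>0$ such that, for all $n$ and $k$,*
$$R_{n,k}\le C\exp\big\{-c\,(k/n^{d/2})^{2/(d-2)}\big\}.\tag{9}$$

**Remark 1.** The bound (8) holds for arbitrarily small $\lambda$, even though each cell may then contain many values of $\eta$. The gain comes from moving reconstruction points to centroids, in the spirit of Sheppard's correction for grouped data.

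*Proof.* For $M\ge1$, let $\mathcal T_M$ be the set of types within $M\sqrt n$ of the curve $np([0,1])$. For $M\le\sqrt n$, it is covered by $O(\sqrt n/M)$ balls of radius $2M\sqrt n$. For larger $M$, we count all types. Together with Hoeffding's inequality, this gives
$$\#\mathcal T_M\le C_0M^{d-2}n^{d/2},\qquad \mathbb P[N\notin\mathcal T_M]\le\varepsilon_M:=2de^{-2M^2/d}.$$
For $d=2$ there are only $n+1$ types. For $d\ge3$, choose $M$ with $C_0M^{d-2}n^{d/2}=k/2$. Reproduce $\eta(\mathcal T_M)$ exactly and space the remaining points equally. This gives (9). If $M<1$, equal spacing alone suffices.

To prove (8), we use a dithered compander. Let $G(y)=\int_0^yf^{1/3}\big/\int_0^1f^{1/3}$, extended affinely to a $C^1$ function on $\mathbb R$. Define the *$j$-windows*
$$\mathcal W(x)=G^{-1}\big(\big[x-\tfrac1{2j},\,x+\tfrac1{2j}\big)\big).$$
With $u$ uniform on $[0,1]$, use the cells $\mathcal W(x)$ and the reconstruction points $G^{-1}(x)$ for $x\in(\mathbb Z+u)/j$. Only $j+1$ cells meet $[0,1]$. For each $y$, the error in the coordinate $G$ is uniform. Hence, as $j\to\infty$, the expected distortion incurred on a set $S$ is
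$$\frac1{12j^2}\Big(\int_S (G')^{-2}\,\mathrm d\nu_n+o(1)\Big).$$
For $S=[0,1]$, this is $(Q+o(1))/j^2$ by (2). Let $A$ be a large perfect square. In the two cases below, $c$ and $C$ depend only on $f$.

*Case 1: some union $S$ of at most $k/A$ of the $(k-1)$-windows has $\nu_n(S)\ge1/2$.* Place $\sqrt A$ equally spaced points in each of these windows. Off $S$, use the compander with $j=\lfloor k(1-A^{-1/2})\rfloor-1$. Then
$$k^2\mathsf{reg}_k\le(1-A^{-1/2})^{-2}(Q-c)+C/A+o(1).$$
Fix $A$ so that the right side is at most $Q-c/2+o(1)$.

*Case 2: there is no such union.* Take $j=k-1$. Let $\nu'$ be the part of $\nu_n$ that comes from $\mathcal T_M$, where $\varepsilon_M\le1/4$. It has at most $Bk$ atoms, with $B=C_0M^{d-2}/\lambda$.

The $\nu'$-mass $m(x)$ and the $\nu'$-centroid $\bar y(x)$ of $\mathcal W(x)$ are constant on each of at most $2Bk$ intervals, and $m=0$ elsewhere. Keep the intervals with $0<m\le A/k$, and call their masses $m_i$ and their lengths $l_i$. Then $\sum_i m_i\le2AB$. For every $u$, the cells with $m>A/k$ have total mass below $1/2$. Averaging over $u$ gives $j\sum_i m_il_i\ge1/4$.

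Move the reconstruction point of each cell with $m>0$ to $\bar y$. By Hölder's inequality, the expected distortion of $\nu'$ falls by
$$j\int m(x)\big(\bar y(x)-G^{-1}(x)\big)^2\mathrm dx\ \ge\ cj\sum_im_il_i^3\ \ge\ cj\frac{(\sum_im_il_i)^3}{(\sum_im_i)^2}\ \ge\ \frac{c'}{(ABk)^2}.$$
The distortion of $\nu_n-\nu'$ rises by at most $C\varepsilon_M/k^2$. Since $B^2\varepsilon_M\to0$ as $M\to\infty$, a large fixed $M$ leaves a net gain of order $k^{-2}$. ∎

## IV. The case of an arbitrary prior

**Theorem 2.** *Suppose (C.1), (C.2) and (N) hold. Then $\mathsf E(m)$ holds, and so $R_{n,k}\to1$ for $k=o(n^{m/2})$, in each of the following cases:*

*(a) $m=\min\{d,4\}$;*

*(b) $m\ge2$ is an integer with $m(m-1)\le2(d-1)$.*

*In case (a), $\mathsf E(m)$ holds uniformly over priors with a given Lipschitz bound.*

Part (a) rests on the fact that the level sets of $\eta$ are flat up to an error $O(n^{-2})$ in the value of $\eta$. Let $\kappa_j(t)$ be the $j$th cumulant of $y$ under $\pi_{np(t)}$, and put
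$$\Gamma=\kappa_1,\qquad T=\kappa_1+\frac{\kappa_3}{2\kappa_2}.$$

**Lemma 4.** *On $U$, both $\Gamma$ and $T$ equal $t+O(\sigma^2)$ and have derivative $1+O(\sigma)$. If $v\in H$, $\|v\|\le M\sqrt n$ and $b=v\cdot s_1(T(t))$, then*
$$\eta(np(t)+v)=\Gamma(t)+\tau^2b+O\big(\sigma^3|b|+\sigma^3b^2+\sigma^4\big).\tag{10}$$

*Proof.* Lemma 2 with $z=0$ gives $\kappa_1=t+O(\sigma^2)$, $\kappa_2=\tau^2(1+O(\sigma))$ and $\kappa_3=O(\sigma^4)$. Moreover,
$$np'(t)\cdot(\ell(y)-\ell(t))=h/\tau+O(h^2).\tag{11}$$
By (4), it follows that $\kappa_1'=1+O(\sigma)$, $\kappa_2'=O(\sigma^2)$ and $\kappa_3'=O(\sigma^3)$. This proves the first assertion.

By (4) and Taylor's theorem, for some $\tilde N$ between $np(t)$ and $np(t)+v$,
$$\eta(np(t)+v)=\Gamma+\kappa_{np(t)}(y,v\cdot\ell)+\tfrac12\kappa_{\tilde N}(y,v\cdot\ell,v\cdot\ell).$$
For the linear term, expand $\ell$ about $T$. The choice of $T$ gives
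$$\operatorname{Cov}\big(y,(y-T)^2\big)=\kappa_3+2(\Gamma-T)\kappa_2=0.$$
Also $\operatorname{Cov}(y,(y-T)^3)=3\tau^2\kappa_2+O(\sigma^5)$, and the fourth-order remainder contributes $O(\sigma^5)$. Hence $\operatorname{Cov}(y,\ell)=\kappa_2s_1(T)+O(\sigma^5)$. The linear term is therefore $\tau^2b+O(\sigma^3|b|+\sigma^4)$.

For the quadratic term, write
$$v\cdot(\ell(y)-\ell(t))=zh+uh^2+O(\sigma^2|h|^3),$$
where $u=O(\sigma)$ and $z=\tau b+O(\sigma^2)$. The cumulant $\kappa(h,h^2,h^2)$ equals $8\tilde z$ when $h=\tilde z+Z$, so it is $O(|z|+\sigma)$ under $\pi_{\tilde N}$. By multilinearity, the quadratic term is $O(\sigma(z^2+\sigma|z|+\sigma^3))$. This is within the error in (10). ∎

*Proof of Theorem 2.* Put $\delta=\omega\sigma^m$. Fix $U$, $M$ and $\varepsilon\in(0,1/4)$. We take $\omega$ large, and then $n$ large.

(a) Apply Lemma 3 with $B_1=\omega\sigma^{m-2}$ and $B_2=\dots=B_r=1/\sigma$, so that $V=\omega\sigma^{m-d}\ge\omega$. Call $t\in U$ *good* if $T(t)$ is a nonexceptional point of $U$. By Lemma 4, the image of the good set under $\Gamma$ has measure at least $|U|-C\varepsilon^\beta-o(1)$.

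For good $t$, consider the slabs
$$S(\lambda,M)=\{v\in H:\ \|v\|\le M\sqrt n,\ \ \tau^2|v\cdot s_1(T(t))|\le\lambda\delta\}.$$
On $S(1-\varepsilon,M)$ we have $z=o(1)$, and the error in (10) is $O(\omega^2\sigma^{m+1}+\sigma^4)$, which is at most $\varepsilon\delta$. So every type $np(t)+v$ with $v$ in this slab has $|\eta-\Gamma(t)|\le\delta$.

Let $\zeta=\varepsilon^{1-r}\omega^{-1/r}$. On the fundamental domain given by Lemma 3(b) at $T(t)$, we have $\tau^2|w\cdot s_1(T(t))|\preceq\zeta\delta$ and $\|w\|\preceq\zeta\sqrt n$. Its translates by the vectors $v$ just described therefore cover $S(1-2\varepsilon,M/2)$. On each translate, $\gamma_t$ varies by a factor $1+O(\zeta)$. By (5),
$$\nu_n\big([\Gamma(t)-\delta,\Gamma(t)+\delta]\big)\ge(1-\varepsilon)\sqrt{2\pi}\,\tau f(t)\int_{S(1-2\varepsilon,M/2)}\gamma_t.$$

Under $\gamma_t$, the variable $\tau b$ is centered normal with variance $1+o(1)$. Since $\delta=o(\tau)$, the event $\tau^2|b|\le\lambda\delta$ has probability $(1+o(1))\,2\lambda\delta/(\sqrt{2\pi}\,\tau)$. Given this event, the mean of $\|v\|^2$ is at most $(1+o(1))n$. Markov's inequality now yields
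$$(\nu_n*K_\delta)(\Gamma(t))\ge\big(1-3\varepsilon-4M^{-2}-o(1)\big)f(\Gamma(t)).$$
Both $\nu_n*K_\delta$ and $f$ are probability densities, so
$$e_n(\delta)=2\int(f-\nu_n*K_\delta)_+\le6\varepsilon+8M^{-2}+C\varepsilon^\beta+C_0(1-|U|)+o(1).$$
Letting $\varepsilon\to0$, $M\to\infty$ and $|U|\to1$ proves (a).

(b) Apply Lemma 3 with $B_i=\sqrt\omega\,\sigma^{m-1-i}$ for $i<m$, and $B_i=1/\sigma$ otherwise. The condition on $m$ gives $V\ge\sqrt\omega$. Condition on $Y=t$ for a nonexceptional $t\in U$, and draw $w$ uniformly from the fundamental domain, independently of $N$. Then $\|w\|\preceq\zeta\sqrt n$, where now $\zeta=\varepsilon^{1-r}\omega^{-1/(2r)}$.

The bound $\tau^i|w\cdot\ell^{(i)}(t)|\preceq\sqrt\omega\,\sigma^{m-1}$ is immediate for $i\ge m$. It follows for $i<m$ by downward induction from (6). Hence, by (4) and Lemma 2,
$$|\eta(N+w)-\eta(N)|\preceq\delta/\sqrt\omega\qquad\text{if }\|N-np(t)\|\le M\sqrt n.$$
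By (5), the density of $N+w-np(t)$ is $(1+O(\zeta)+o(1))\gamma_t$ on the ball of radius $M\sqrt n$.

Under $\gamma_t$, write $v=z\tau np'(t)+v^\perp$, where $z$ is standard normal and independent of $v^\perp$. For $|z|\le M$ and $\|v^\perp\|\le M\sqrt n$, Lemma 2 and (11) give $\eta=t+\tau(z+O(\sigma))$ and $\partial_z\eta=\tau(1+O(\sigma))$. Change variables from $z$ to $\eta$. It follows that the conditional law of $\eta(N)$, convolved with $K_\delta$, is within
$$C_0M^{-2}+O(\zeta+\omega^{-1/2})+o(1)$$
of the law of $t+\tau Z$ in $L^1$. The mixture of these normal laws over $t\sim f$ tends to $f$ pointwise on $(0,1)$, and hence in $L^1$. Integrating over $t$ and taking the same limits as in (a) proves (b). ∎

## V. A high-resolution bound for almost every prior

For $d\ge5$, the error in (10) exceeds the target scale $\sigma^d$, so the level sets can no longer be treated as hyperplanes. We instead perturb the prior slightly.

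Put $q_\alpha(y)=\alpha_1y+\dots+\alpha_ry^r$. Let $\xi\in[-1,1]^r$ have i.i.d. coordinates whose density is $C^1$ on $\mathbb R$, and let $\xi_{ji}$ be independent copies of $\xi$. Let $\chi_{ji}$ be a smooth cutoff supported in $J_{ji}=[(i-1)2^{-j},i2^{-j}]$. We take it equal to $1$ on the points of $J_{ji}$ at distance at least $4^{-j}$ from the endpoints, with $l$th derivative $O_l(4^{jl})$. For any fixed $j_0\ge3$, define
$$\Xi(y)=\sum_{j\ge j_0}e^{-j^2}\sum_{i=1}^{2^j}\chi_{ji}(y)\,q_{\xi_{ji}}(y).$$
This random function ranges over a compact subset of $C^\infty[0,1]$, which shrinks to $0$ as $j_0\to\infty$.

**Theorem 3.** *Suppose (C.1) and (N) hold, and let $f_0$ be any prior. With probability one, the prior $f\propto f_0e^{\Xi}$ has property $\mathsf E(d)$. For this prior, $R_{n,k}\to1$ along every sequence $k=o(n^{d/2})$.*

**Remark 2.** This is what we mean by *almost every prior*. In the terminology of [12], the good log-densities are prevalent, and hence dense, both among Lipschitz functions and in $C^\infty[0,1]$. The model is not perturbed, and a single prior serves for all $n$.

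By Theorem 2, we may assume $d\ge5$. We first treat a single polynomial perturbation. Given a prior $f$, let $\eta_\alpha$ be the regression function of the prior proportional to $fe^{q_\alpha}$. Let $\nu_n^\alpha$ be the law of $\eta_\alpha(N)$, where $N$ keeps its law $P$ under $f$.

**Lemma 5.** *Let $\alpha=a\xi$, where $a=a_n\to0$ and $1/a=n^{o(1)}$. Uniformly over priors with a given Lipschitz bound,*
$$\lim_{\omega\to\infty}\limsup_{n\to\infty}\ \mathbb E\,\|\nu_n^\alpha*K_{\omega\sigma^d}-f\|_1=0.$$

*Proof.* Say that a type $N$ is *anchored* at $t\in U$ if $\|N-np(t)\|\le M\sqrt n$ and $|\eta(N)-t|\le\sigma^3$. For distinct types $N,N'$ anchored at $t,t'$, put
$$w=N'-N,\qquad \Delta\phi=\int\phi\,\mathrm d(\pi_{N'}-\pi_N),\qquad \rho=\max_{1\le i\le r+1}|\Delta y^i|.$$
Note that $|t-t'|\le\rho+2\sigma^3$.

*Step 1: close posteriors force $w$ into a thin box.* We claim that, for smooth $\phi$,
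$$|\Delta\phi|\preceq\rho\,\|\phi\|_{C^{r+2}}.\tag{12}$$
We also claim that there is a constant $C_1$ such that, if $\rho\le x\sigma^3$ with $x\le1$, then
$$|w\cdot s_1(t)|\le C_1\sigma\sqrt x,\qquad|w\cdot s_2(t)|\le C_1\Big(\sqrt x+\frac x\sigma\Big),\qquad|w\cdot s_i(t)|\le\frac{2C_1}\sigma\quad(i\ge3).\tag{13}$$

Expand $\phi$ about $t$ to degree $r+1$. The polynomial contributes $O(\rho\|\phi\|_{C^{r+2}})$ to $\Delta\phi$. If $\rho>\sigma^3$, then $|y-t|^{r+2}$ has integral $O(\sigma^3+|t-t'|^3)=O(\rho)$ under both posteriors, and (12) follows.

Now let $\rho\le x\sigma^3$ with $x\le1$. The segment from $N$ to $N'$ lies within $(M+1)\sqrt n$ of $np(t)$. In particular $\|w\|\preceq1/\sigma$, which gives the last bounds in (13). Since $\eta=t+\tau z+O(\sigma^2)$, we have $z=O(\sigma)$ at both ends of the segment, and hence along it. By (7),
$$\theta:=\max_{1\le j\le r}\tau^j|w\cdot\ell^{(j)}(t)|\ \ge\ c\,\sigma^r\|w\|.\tag{14}$$
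Thus $w\cdot\ell=\Pi(h)+O(\sigma\theta|h|^{r+1})$, where $\Pi$ is the Taylor polynomial of degree $r$. By (4),
$$\Delta\phi=\int_0^1\kappa_{N+uw}(\phi,w\cdot\ell)\,\mathrm du.\tag{15}$$
Applying this to the Taylor remainder of $\phi$ gives
$$|\Delta\phi|\preceq(\rho+\sigma^{r+2}\theta)\,\|\phi\|_{C^{r+2}}.$$

Take $\phi=w\cdot\ell$. By (15) and Lemma 2, $\Delta\phi=\operatorname{Var}\Pi(Z)+O(\sigma\theta^2)\ge c\theta^2$. Since $\sigma^{r+2}\|w\|\preceq\sigma^2\theta$, we obtain $\theta^2\preceq\rho\|w\|$. Together with (14), this gives $\sigma^r\theta\preceq\rho$, which proves (12). It also gives $\theta\preceq\sigma\sqrt x$.

Finally, for $i=1,2$, Gaussian integration by parts and (6) give
$$\Delta h^i=\operatorname{Cov}(Z^i,\Pi(Z))+O(\sigma\theta)=\mathbb E\,\Pi^{(i)}(Z)+O(\sigma\theta)=\tau^i\,w\cdot s_i(t)+O(\sigma\theta).$$
As $|\Delta h^i|\preceq\rho\sigma^{-i}$, the first two bounds in (13) follow.

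*Step 2: close posteriors are rare.* For each power of two $x\in[\sigma^r,1]$, apply Lemma 3 to the box (13) with $\varepsilon=(\log n)^{-2/\beta}$. This box has $V\asymp\sigma^{2-r}x(\sigma+\sqrt x)$. Remove the exceptional sets from $U$. Remove also the points where the Hardy–Littlewood maximal function of $\nu_n$ exceeds $\log n$. The remaining set $U'$ has measure $|U|-O(1/\log n)$.

Let $\mathcal G$ be the set of types anchored at a point of $U'$. The $\nu_n$-mass of the points with no element of $U'$ within $\sigma^3$ is at most the integral of $\nu_n*K_{\sigma^3}$ outside $U'$. By Theorem 2(a) and (3), $e_n(\sigma^3)\to0$. Together with (2), this gives
$$\mathbb P[N\notin\mathcal G]\le C_0(M^{-2}+1-|U|)+o(1).\tag{16}$$

Fix $N\in\mathcal G$ with its anchor in $U'$. For every power of two $x\ge\sigma^r$,
$$\sum_{N'\in\mathcal G\setminus\{N\}:\ \rho\le x\sigma^3}P(N')\ \le\ n^{o(1)}\,x\sigma^3(\sigma+\sqrt x).\tag{17}$$
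For $x\le1$, this follows from (13), Lemma 3(a) and (5). For $x>1$, each $\eta(N')$ in the sum lies within $2x\sigma^3$ of the anchor, so the sum is at most $4x\sigma^3\log n$. For the smallest $x$, the count in Lemma 3(a) is below $1$. Hence $\sigma^{r+3}<\rho\le1$ for all distinct $N,N'\in\mathcal G$.

*Step 3: the perturbation separates the means.* Put $F(\alpha)=\eta_\alpha(N')-\eta_\alpha(N)$. The function
$$\eta_\alpha(N)=\frac{\int ye^{q_\alpha}\,\mathrm d\pi_N}{\int e^{q_\alpha}\,\mathrm d\pi_N}$$
and its $\alpha$-derivatives are rational functions of the integrals $\int y^je^{q_\alpha}\mathrm d\pi_N$, with denominators bounded below. By (12), $F$ and its first two derivatives are $O(\rho)$ on $[-1,1]^r$.

At $\alpha=0$ we have $\partial_i\eta_\alpha=\operatorname{Cov}(y,y^i)$, so
$$|\Delta y^{i+1}|\le|\partial_iF(0)|+|F(0)|+|\Delta y^i|.$$
Since $F(0)=\Delta y$, one of $|F|,|\partial_1F|,\dots,|\partial_rF|$ is at least $2c\rho$ at $0$. For large $n$, the same one is at least $c\rho$ throughout $[-a,a]^r$.

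Put $\delta=\omega\sigma^d$, $\delta_1=\sigma^{7/2}$ and $\Psi=(K_\delta-K_{\delta_1})*(K_\delta-K_{\delta_1})$. Then $\Psi$ is supported in $[-2\delta_1,2\delta_1]$, with $\int\Psi=0$ and $\|\Psi\|_1\le4$. It is a signed sum of four symmetric unimodal densities, so $|\Psi(u)|\le2/|u|$. We claim that
$$|\mathbb E\,\Psi(F(\alpha))|\preceq\frac1{a^2\rho}\min\{1,\delta_1/\rho\}.\tag{18}$$
If $|F|\ge c\rho$ throughout, this follows from the pointwise bound and the support of $\Psi$. Otherwise $|\partial_iF|\ge c\rho$ throughout for some $i$. Condition on the other coordinates of $\xi$. By a change of variables, $F(\alpha)$ then has a density bounded by $C/(a\rho)$, with Lipschitz constant at most $C/(a\rho)^2$. Now (18) follows from $\|\Psi\|_1\le4$ and $\int\Psi=0$.

*Step 4: summing over pairs.* Let
$$g=\sum_{N\in\mathcal G}P(N)\,(K_\delta-K_{\delta_1})(\cdot-\eta_\alpha(N)).$$
Then
$$\mathbb E\|g\|_2^2=\sum_{N,N'\in\mathcal G}P(N)P(N')\,\mathbb E\,\Psi\big(\eta_\alpha(N')-\eta_\alpha(N)\big).$$
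By (5), the diagonal contributes $O(\sigma^d/\delta)=O(1/\omega)$. The other pairs fall into $O(\log n)$ classes $x\sigma^3/2<\rho\le x\sigma^3$. By (17) and (18), each class contributes at most
$$n^{o(1)}(\sigma+\sqrt x)\min\{1,\sigma^{1/2}/x\}\le n^{o(1)}\sigma^{1/4}.$$
Since $g$ is supported in $[-1,2]$, we get $\mathbb E\|g\|_1\le C\omega^{-1/2}+o(1)$.

The perturbation changes $f$ and $P$ by factors $1+O(a)$. The uniformity in Theorem 2(a) therefore gives $\|\nu_n^\alpha*K_{\delta_1}-f\|_1=o(1)$, uniformly in $\alpha$. Thus
$$\mathbb E\|\nu_n^\alpha*K_\delta-f\|_1\le C\omega^{-1/2}+2\,\mathbb P[N\notin\mathcal G]+o(1).$$
Let $n\to\infty$ and then $\omega\to\infty$. Finally, use (16) with $M\to\infty$ and $|U|\to1$. ∎

*Proof of Theorem 3.* Fix $\omega$ and put $\delta=\omega\sigma^d$. For large $n$, choose $j$ with $\log^2n\le2^j<2\log^2n$. Then $a=e^{-j^2}$ satisfies the hypothesis of Lemma 5. Put $\alpha_i=a\xi_{ji}$.

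Condition on all levels of $\Xi$ except level $j$. In this proof, $f$, $\eta$ and $P$ refer to the prior formed without level $j$, while $\tilde f$, $\tilde\eta$ and $\tilde e_n$ refer to the full prior. Both log-densities obey a deterministic Lipschitz bound, and $\tilde f/f=1+O(a)$.

Let $\mathcal N_i$ consist of the types for which $\|N-np(\eta(N))\|\le n^{2/3}$ and $\eta(N)$ lies in $J_{ji}$ at distance at least $3\cdot4^{-j}$ from its endpoints. By (2) and Chebyshev's inequality,
$$\mathbb P[N\in\mathcal N_i]\preceq2^{-j},\qquad\mathbb P\big[N\notin\textstyle\bigcup_i\mathcal N_i\big]=o(1).$$

For $N\in\mathcal N_i$ and $t=\eta(N)$, the log-likelihood ratio $N\cdot(\ell(y)-\ell(t))$ is at most $-cn(y-t)^2+Cn^{2/3}|y-t|$. It is bounded below for $|y-t|\le1/n$. So, under each prior in question, the set $|y-t|>4^{-j}$ has posterior mass at most $e^{-\sqrt n}$. On its complement, $\tilde f\propto fe^{q_{\alpha_i}}$. Hence
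$$|\tilde\eta(N)-\eta_{\alpha_i}(N)|\le2e^{-\sqrt n}=o(\delta),$$
and the function
$$g_i=\sum_{N\in\mathcal N_i}P(N)\,K_\delta(\cdot-\eta_{\alpha_i}(N))$$
is supported in $J_{ji}$.

Put $W_i=\|g_i-f\mathbf 1_{J_{ji}}\|_1$. Then $\tilde e_n(\delta)\le\sum_iW_i+o(1)$. The $W_i$ are conditionally independent, and $0\le W_i\preceq2^{-j}$. Replacing all the $\alpha_i$ by a single $\alpha=a\xi$ does not change $\sum_i\mathbb EW_i$. Since the supports do not overlap,
$$\sum_i\mathbb EW_i\le\mathbb E\|\nu_n^\alpha*K_\delta-f\|_1+o(1).$$
By Lemma 5, the right side is at most $b(\omega)+o(1)$ for a deterministic function $b$ with $b(\omega)\to0$.

By Hoeffding's inequality, $\sum_iW_i$ exceeds its conditional mean by $1/\omega$ with probability at most $\exp(-c\,\omega^{-2}\log^2n)$. This is summable in $n$. The Borel–Cantelli lemma gives, almost surely for every integer $\omega$,
$$\limsup_{n\to\infty}\tilde e_n(\omega\sigma^d)\le b(\omega)+1/\omega.$$
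This is $\mathsf E(d)$, and Lemma 1 completes the proof. ∎

Combining the three theorems gives the exact range of the approximation in (1).

**Corollary 1.** *Suppose (C.1), (C.2) and (N) hold. For every prior if $d\le4$, and for almost every prior if $d\ge5$, a sequence $k=k_n$ satisfies*
$$\frac{\mathsf{reg}_k}{D_k(f)}\to1\qquad\text{if and only if}\qquad k^2=o(n^d).$$
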